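# View-and-Channel Alignment: The Minimum Latency of Linear Analog Access in Integrated Sensing and Edge AI

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *integrated sensing and edge AI* (ISEA), $K$ single-antenna sensors upload rank-$r$ views of an $M$-dimensional feature map to a server with $N$ antennas. Chen, Letaief and Huang proposed switching between two fast access modes, *over-the-air computing* (AirComp) and analog orthogonal access. We determine how far linear precoding can improve on this choice. We use their Gaussian-mixture model in complex baseband, with class differences spanning the feature space, independent uniformly random views, and Rayleigh block fading. Precoders are complex-linear, act on one feature map, and may depend on all views and channels. For fixed $r<M$ and $N/K\to\omega$, the least number of slots that asymptotically preserves the centralized discriminant gain is exactly
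$$T^\star=\max\Big\{r,\ \Big\lceil\big(\tfrac1M+\tfrac{\omega}{r}\big)^{-1}\Big\rceil\Big\}.$$
Thus the speeds of the two modes add. Switching can be improved by a factor of two in latency, and by no more. With $T^\star$ slots, the centralized exponent of sensing uncertainty is attained with high probability at every fixed *signal-to-noise ratio* (SNR). With fewer, a constant fraction of the discriminant gain is lost at every SNR. For finite networks, we determine to within one antenna the array size at which the loss vanishes at high SNR. The achievability results are existence proofs.

## I. Introduction

Sixth-generation networks are expected to pool the observations of many sensors and make a decision within a very short deadline. Uploading the features is the bottleneck, and it has renewed interest in uncoded analog transmission. Chen, Letaief and Huang [1] analyzed the *end-to-end* (E2E) performance of such an ISEA system when each sensor sees a low-rank projection of a common feature map. They compared AirComp, which sums the features in the air, with analog orthogonal access, which separates the sensors by receive beamforming. They located a crossing point near $N=K$ and proposed to switch modes adaptively.

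Both modes in [1] occupy $M$ slots. At that latency, a large array is asymptotically unnecessary. Summing local sufficient statistics over the air is known to attain the centralized exponent [2], and in the present model one antenna suffices for this. What an array can reduce is latency. AirComp needs $M$ slots however large the array is. Orthogonal access, once each view is compressed to its $r$ informative coordinates, needs $\max\{r,\lceil Kr/N\rceil\}$ slots.

Several lines of work come close to this trade-off. Linear precoding of vector observations was studied for coherent multi-access in [3] and for separate links in [4]. Large receive arrays were studied for scalar observations in [5], [6]. MIMO AirComp multiplexes several sums, but uses multi-antenna sensors [7]. Multi-slot AirComp for several receivers is treated in [8], and its degrees of freedom for two transmitters and two receivers are found in [9]. Generic linear computation has also been studied from a capacity viewpoint [10].

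The closest methods come from interference alignment, where feasibility is decided by dimension counts and Jacobian ranks [11], [12], and solutions are counted by integral formulas [13]. Such results concern exact solvability. They do not bound the noise amplification of a solution, or the loss when no solution exists. Both bounds are needed when $K$ grows at a fixed SNR. To our knowledge, the following questions are open.

1. **(Latency Limit)** *How many slots does an arbitrary linear scheme need to avoid discriminant loss?*
2. **(Achievability)** *Can this limit be reached at a fixed SNR?*
3. **(Optimality of Switching)** *How much is lost by using only AirComp and orthogonal access?*

We answer them for the uniformly random views used in the experiments of [1], under the assumptions of Section II. The findings are as follows.

- **Discriminant Loss with Insufficient Slots.** If $T<T^\star$, then with high probability every linear scheme loses a constant fraction of the discriminant gain, whatever the channels, power and classifier.
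- **View-and-Channel Alignment.** In Rayleigh fading, $T^\star$ slots suffice at every fixed SNR. The server uses a combiner that maps the channel of almost every sensor to a $T^\star$-dimensional subspace nearly containing that sensor's view.
- **Alignment versus Switching.** Switching needs at most $2T^\star$ slots, and this factor is attained. For finite $K$, we find the array size needed for exact alignment to within one antenna.

The achievability proof shows that, on average, well-conditioned solutions account for a subexponentially small share, or more, of the total volume that Bézout's inequality permits. It combines the double-fibration formula of Shub and Smale [14], applied to interference alignment in [13], with Frieze's device of amplifying a subexponentially small probability by concentration [15]. The converse adapts volume estimates for tubes around complex varieties [16] to real data.

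The restriction to linear precoding matters. Discrete symbols can be decoded with a vanishing ratio $N/K$ [17], and our converse does not cover such digital schemes.

Section II gives the models. Sections III and IV present the converse and the achievability. Section V compares the access modes. The proofs are in the Appendix.

## II. System, Models, and Metrics

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\kappa(\cdot)$ for the condition number. All model parameters other than $K$ and $N$ are fixed, and $1\le r<M$.

### A. Multi-View Sensing Model

The ground truth $g$ is uniform over distinct centroids $\mu_1,\dots,\mu_L\in\mathbb C^M$. Sensor $k$ observes
$$f_k=P_kg+w_k,\qquad P_k=U_kU_k^\top,\qquad w_k\sim\mathcal{CN}(0,C),\quad C\succ0 .$$
Each $U_k\in\mathbb R^{M\times r}$ is uniformly distributed over matrices with orthonormal columns. The class, views and noises are all independent.

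Let $D$ be the average of $\delta\delta^H$ over the differences $\delta=\mu_\ell-\mu_{\ell'}$, $\ell\ne\ell'$. We assume $D\succ0$, so that no feature direction is irrelevant to the task.

If $C$ is real and the centroids are $\nu_\ell+\mathrm i\nu_{\ell'}$ for real vectors $\nu_\ell$, this model is two independent copies of the real model of [1] with common views. The copies ride on the in-phase and quadrature components. Both schemes of [1] are complex-linear, so they also carry the second copy without extra slots.

### B. Multi-Access Model

A *linear scheme with $T$ slots* consists of precoders $A_k\in\mathbb C^{T\times M}$ satisfying $\mathsf E\|A_kf_k\|^2\le TP_{\max}$. Antenna $a$ receives
$$y_a=\sum_{k=1}^Kh_{k,a}A_kf_k+z_a,\qquad z_a\sim\mathcal{CN}(0,\sigma^2I_T),\quad a=1,\dots,N .$$
The channels $h_k\sim\mathcal{CN}(0,I_N)$ and noises $z_a$ are independent of each other and of the sensing model. Let $\mathbf H$ be the $K\times N$ matrix with rows $h_k^\top$.

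The views and channels are known globally. The precoders may depend on them, and the power constraint holds for each of their realizations. The server's processing is unrestricted.

### C. E2E Performance Metrics

The *sensing uncertainty* $H$ is the conditional entropy of the class given $y=(y_a)$, for the realized views and channels. Write $y=\mathcal A(\mathcal Pg+w)+z$, where $\mathcal P$ stacks the $P_k$, and put $\mathcal C=I_K\otimes C$. The squared Mahalanobis distance between two classes is $\delta^HJ\delta$, where
$$J=\mathcal P^H\mathcal A^H(\mathcal A\mathcal C\mathcal A^H+\sigma^2I)^{-1}\mathcal A\mathcal P .$$
A centralized server holding all the $f_k$ has instead $J_0=\sum_kP_kC^{-1}P_k$. We use the discriminant-gain ratio of [1], with this server as the reference:
$$A_{\mathsf{loss}}=\frac{\mathsf{Tr}(JD)}{\mathsf{Tr}(J_0D)} .$$
A sequence of schemes is *lossless* if $A_{\mathsf{loss}}\to1$ in probability. The two metrics are linked by a standard estimate.

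**Lemma 1** (Sensing Uncertainty). *Let $\Delta=\min_\delta\delta^HJ\delta$, and let $Q$ be the Gaussian tail function. Then*
$$\frac{\log2}{L}\,Q\big(\sqrt{\Delta/2}\big)\le H\le(L-1)e^{-\Delta/4}.$$

*Proof.* See Appendix A.

Hence $-\log H=\Delta/4+O(\log(2+\Delta))$. The same bounds apply to the centralized server, whose exponent per sensor is therefore
$$E_0=\tfrac14\min_\delta\ \delta^H\,\mathsf E[P_kC^{-1}P_k]\,\delta. \tag{1}$$
For $C\propto I$, this is $M/r$ times the exponent of plain average pooling.

## III. Discriminant Loss with Insufficient Slots

We first reduce the loss to an algebraic residual, and then bound that residual.

### A. Alignment Residual

A *combiner* is a tuple $W=(W_1,\dots,W_N)$ of $M\times T$ matrices, with output $\sum_aW_ay_a$. Sensor $k$ reaches this output through
$$W(h_k)=\sum_ah_{k,a}W_a\in\mathbb C^{M\times T}.$$

**Lemma 2** (Loss Identity). *We have $J\preceq J_0$ and*
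$$\mathsf{Tr}(J_0-J)=\min_W\ \sum_k\big\|\big(P_kC^{-1}-W(h_k)A_k\big)C^{1/2}\big\|_F^2+\sigma^2\|W\|_F^2. \tag{2}$$
*In particular, $\mathsf{Tr}(J_0-J)\ge\mathcal R/\|C\|$, where*
$$\mathcal R=\inf_{W,\ V_k\in\mathbb C^{T\times r}}\ \sum_k\|U_k-W(h_k)V_k\|_F^2 .$$

*Proof.* See Appendix B.

This leads to the *view-and-channel alignment* equations
$$W(h_k)V_k=U_k,\qquad k=1,\dots,K. \tag{3}$$
They impose $KMr$ conditions on $T(NM+Kr)$ unknowns. The relative shortage of unknowns is
$$\eta=1-T\Big(\frac1M+\frac N{Kr}\Big).$$
A positive shortage excludes even approximate solutions, with no bound assumed on their norms.

**Proposition 1** (Residual Bound). *If $\eta>0$, then for every fixed $\mathbf H$,*
$$\Pr\big(\mathcal R\le800^{-2/\eta}K\big)\le2^{-KMr}.$$
*If $T<r$, then $\mathcal R\ge K$ always.*

*Proof.* See Appendix C.

### B. Main Result

**Main Result 1** (Latency Limit). *Let $\eta>0$. For every $\mathbf H$, with probability at least $1-2^{-KMr}$ over the views, every linear scheme at every SNR satisfies*
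$$\boxed{\,A_{\mathsf{loss}}\le1-\frac{800^{-2/\eta}}{r\,\kappa(C)\,\kappa(D)}\,}$$
*If $T<r$, the bound always holds with numerator $1$.*

*Suppose also that $N/K\to\omega$, that $T<T^\star$, and that the differences attaining the minimum in (1) span $\mathbb C^M$. Then for some $c>0$, with probability tending to one, every linear scheme has $H\ge e^{-(E_0-c)K}$.*

*Proof.* Combine Lemma 2 and Proposition 1 with
$$\mathsf{Tr}\big((J_0-J)D\big)\ge\lambda_{\min}(D)\,\mathsf{Tr}(J_0-J),\qquad \mathsf{Tr}(J_0D)\le Kr\|C^{-1}\|\|D\| .$$
This proves the bounds on $A_{\mathsf{loss}}$.

If $T<T^\star$, then either $T<r$ or $\eta$ has a positive limit. Hence $\mathsf{Tr}(J_0-J)\ge c'K$ for some $c'>0$, with probability tending to one. The minimizing differences satisfy $\sum\delta\delta^H\succeq\lambda I$ for some $\lambda>0$. One of them therefore has $\delta^H(J_0-J)\delta\ge\lambda c'K/L^2$. Each has $\delta^HJ_0\delta/K\to4E_0$, and Lemma 1 completes the proof. ∎

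The spanning condition holds, for example, for equidistant classes and $C\propto I$.

**Remark 1** (A Single Real Object). If one real feature map is sent alone, (2) holds with $W(h_k)A_k$ replaced by its real part and $\sigma^2$ by $\sigma^2/2$. The residual then comes from a quadratic map in $2T(NM+Kr)$ real variables. Appendix C applies to its complexification, so Main Result 1 holds with $2T$ in place of $T$. Sending real objects one at a time therefore cannot beat $T^\star/2$ slots per object.

## IV. Lossless Aggregation by View-and-Channel Alignment

At a fixed SNR, an ill-conditioned solution of (3) is useless. We need solutions whose norms do not grow with $K$. In the first two subsections, let $r\le T<M$ and put
$$m=MT,\qquad d=r(M-T),\qquad n=Nm .$$
We view $W$ as an $N\times m$ matrix, so that the rows of $\mathbf HW$ are the vectorized $W(h_k)$.

### A. Alignment Cones

For a view $U$, define
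$$Y(U)=\{G\in\mathbb C^{M\times T}:\ \mathsf{rank}\big((I-UU^\top)G\big)=T-r\}.$$
This is a complex manifold of codimension $d$. Its closure is the orthogonal product of $\mathbb C^{r\times T}$ and the variety of $(M-r)\times T$ matrices of rank at most $T-r$. The closure is thus an irreducible cone, whose degree $\beta$ does not depend on $U$.

Call $G$ *$B$-good* if $GV=U$ for some $V$ with $\|V\|\le B$.

**Lemma 3** (Gaussian Measure on the Cone). *The measure*
$$\gamma_U(\mathrm dG)=\beta^{-1}\pi^{-(m-d)}e^{-\|G\|_F^2}\,\mathrm{vol}(\mathrm dG)$$
*is a probability measure on $Y(U)$, with $\mathsf E\|G\|_F^2=m-d$. For each $\varepsilon>0$ there is $B=B(\varepsilon,r)$ such that $G\sim\gamma_U$ is $B$-good with probability at least $1-\varepsilon/2$.*

*Proof.* See Appendix D.

### B. Volume of Well-Conditioned Solutions

Fix $\varepsilon$ and $B$ as in Lemma 3. Let $\mathcal Y=\prod_kY(U_k)\subset\mathbb C^{K\times m}$. Let $\mathcal G\subset\mathcal Y$ consist of the tuples in which all but at most $\varepsilon K$ components are $B$-good. Let $\mathbb B=\{W:\|W\|_F^2\le m\}$. We want to bound the probability of the event
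$$\mathcal E=\{\mathbf HW\in\mathcal G\text{ for some }W\in\mathbb B\}.$$

Consider an auxiliary experiment with the following independent ingredients:

- a combiner $W$, uniform in $\mathbb B$;
- pairs $(U_k,G_k)$, with $U_k$ uniform and $G_k\sim\gamma_{U_k}$;
- vectors $\xi_k\sim\mathcal{CN}(0,I_{N-m})$.

Let $\mathcal N_k\subset\mathbb C^m$ be the normal space of $Y(U_k)$ at $G_k$, with orthonormal basis $v_{k,1},\dots,v_{k,d}$. Let $\Gamma$ be the Gram determinant of the $Kd$ vectors $\xi_k\otimes v_{k,i}$. With $\Sigma=W^HW$ and $G=(G_k)\in\mathbb C^{K\times m}$, put
$$\psi=(\det\Sigma)^{-K}\exp\mathsf{Tr}\big(G(I-\Sigma^{-1})G^H\big).$$

**Lemma 4** (Volume Comparison). *If $N>m$ and $n>Kd$, then*
$$\Pr(\mathcal E)\ge\frac{m^{Kd}(n-Kd)!}{n!}\ \mathsf E\big[\psi\,\Gamma\,\mathbf 1\{G\in\mathcal G\}\big].$$

*Proof.* See Appendix E.

The degree $\beta$ has cancelled from this bound. The next lemma shows that $\Gamma$ cancels the factorials, up to a subexponential factor.

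**Lemma 5** (Gram Determinant). *If $N/K\to\omega>d/m$, then with probability tending to one,*
$$\Gamma\ge e^{-O(K^{2/3})}\,\frac{n!}{m^{Kd}(n-Kd)!}.$$

*Proof.* See Appendix F.

These lemmas give $\Pr(\mathcal E)\ge e^{-o(K)}$. Concentration of measure then gives approximate solutions with overwhelming probability.

**Proposition 2** (Well-Conditioned Alignment). *Let $r\le T\le M$ and $N/K\to\omega\ge r(1/T-1/M)$. For each $\varepsilon>0$ there are constants $B,c>0$ such that the following holds for large $K$. With probability at least $1-e^{-cK}$, some $W$ and $V_1,\dots,V_K$ satisfy*
$$\|W\|_F^2\le MT,\qquad\max_k\|V_k\|\le B,\qquad\sum_k\|U_k-W(h_k)V_k\|_F^2\le\varepsilon K .$$

*Proof.* See Appendix G.

### C. Main Result

**Main Result 2** (Minimum Latency). *Let $N/K\to\omega\in[0,\infty)$, and fix any $P_{\max},\sigma^2>0$. Lossless linear schemes with $T$ slots exist if and only if*
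$$\boxed{\,T\ge T^\star=\max\Big\{r,\ \Big\lceil\Big(\frac1M+\frac\omega r\Big)^{-1}\Big\rceil\Big\}\,}$$
*With $T^\star$ slots, one can achieve $-\frac1K\log H\to E_0$ in probability.*

*Proof.* Necessity follows from Main Result 1.

For sufficiency, $T=T^\star$ meets the hypotheses of Proposition 2. Use the precoders
$$A_k=\tau V_kU_k^\top C^{-1}.$$
Since $\|V_k\|\le B$ and $\mathsf E\|f_k\|^2\le\max_\ell\|\mu_\ell\|^2+\mathsf{Tr}\,C$, some $\tau>0$ independent of $K$ meets the power constraint. Substituting the combiner $W/\tau$ into (2) gives
$$\mathsf{Tr}(J_0-J)\le\|C^{-1}\|\varepsilon K+\sigma^2MT/\tau^2 .$$
As $\varepsilon$ is arbitrary, the best scheme has $\mathsf{Tr}(J_0-J)/K\to0$ in probability. Since $J\preceq J_0$, it follows that $J/K\to\mathsf E[P_kC^{-1}P_k]$. Hence $A_{\mathsf{loss}}\to1$, and Lemma 1 gives the exponent. ∎

## V. AirComp, Orthogonal Access, or Alignment?

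### A. Gain over Access-Mode Switching

AirComp delivers $1/M$ pooled feature maps per slot. For $0<\omega\le1$, orthogonal access delivers at most $\omega/r$. Up to rounding and the constraint $T\ge r$, switching takes the larger of these speeds, whereas alignment attains their sum.

Give each mode its shortest duration, and let $N=\omega K$. The latency of switching is then
$$T_{\mathsf{sw}}=\min\big\{M,\ \max\{r,\lceil r/\omega\rceil\}\big\}.$$

**Corollary 1** (Price of Switching). *For $\omega>0$, we have $T^\star\le T_{\mathsf{sw}}\le2T^\star$. The upper bound is attained when $\omega=r/M$, $M$ is even and $M\ge2r$.*

*Proof.* The number $(1/M+\omega/r)^{-1}$ lies between $\frac12\min\{M,r/\omega\}$ and $\min\{M,r/\omega\}$. Rounding gives the two inequalities. In the stated case, $T^\star=M/2$ and $T_{\mathsf{sw}}=M$. ∎

So switching is least efficient where the latencies of the two modes cross.

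### B. Finite Networks

For fixed $K$, Lemma 2 shows that a solution of (3) gives $1-A_{\mathsf{loss}}=O(\sigma^2)$ as $\sigma^2\to0$. If instead $\mathcal R>0$, the loss stays bounded away from zero.

**Main Result 3** (Array Size for Exact Alignment). *Let $r\le T<M$ and $T\le Kr$. Almost surely,*
$$\boxed{\begin{aligned}N&<1+\big(Kr/T-1\big)\big(1-T/M\big)&&\Longrightarrow\quad\mathcal R>0,\\ N&\ge1+\big(\lceil Kr/T\rceil-1\big)\big(1-T/M\big)&&\Longrightarrow\quad\text{(3) is solvable.}\end{aligned}}$$
*The two thresholds differ by less than one, and coincide when $T$ divides $Kr$.*

*Proof.* See Appendix H.

**Example 1.** Let $M=16$, $r=2$ and $K=800$. Exact alignment in $8$ slots is almost surely possible with $101$ antennas and impossible with $100$. With $101$ antennas, AirComp and orthogonal access each need $16$ slots. Orthogonal access needs $200$ antennas to finish in $8$.

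## VI. Conclusion

We have determined the minimum latency of lossless linear access for ISEA with random low-rank views and Rayleigh fading. The limit is set by counting the unknowns in the alignment equations, and it is the same at every fixed SNR. Switching between AirComp and orthogonal access misses it by a factor of up to two.

Several questions remain. We have no efficient algorithm for finding the well-conditioned combiners in general. For a single real object, our bounds leave a gap between $T^\star/2$ and $T^\star$ slots. Our converse also does not cover joint precoding of a long sequence of objects.

## Appendix

We use three classical facts. Volumes are Euclidean, and the degree of an algebraic set is the sum of the degrees of its irreducible components. In (F2) and (F3), $X$ is an irreducible complex affine variety of dimension $t$.

- **(F1)** *Bézout's inequality* [19]. The degree of an intersection of algebraic sets is at most the product of their degrees.
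- **(F2)** *Lelong's bound* [20]. The part of $X$ within distance $\rho$ of any point of $X$ has volume at least $\pi^t\rho^{2t}/t!$. If $X$ is a cone and the point is the origin, the volume equals $\deg X\cdot\pi^t\rho^{2t}/t!$.
- **(F3)** *Wirtinger's formula* [20]. The volume of a measurable subset of $X$ is the sum of the volumes of its projections onto the $t$-dimensional coordinate subspaces, counted with multiplicity. Each multiplicity is at most $\deg X$ almost everywhere.

### A. Proof of Lemma 1

Given the true class $\ell$, let $\Lambda_{\ell'}$ be the likelihood ratio of $\ell'$ to $\ell$. Then
$$H=\mathsf E\log\Big(1+\sum_{\ell'\ne\ell}\Lambda_{\ell'}\Big),\qquad\log\Lambda_{\ell'}\sim\mathcal N(-s,2s),\quad s=\delta^HJ\delta .$$
The upper bound follows from $\log(1+\sum x_i)\le\sum\sqrt{x_i}$ and $\mathsf E\sqrt{\Lambda_{\ell'}}=e^{-s/4}$. For the lower bound, keep only a closest pair and the event $\Lambda_{\ell'}\ge1$. ∎

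### B. Proof of Lemma 2

The vector $s=\sum_kP_kC^{-1}w_k$ has covariance $J_0$. Its cross-covariance with $\mathcal Aw+z$ is $\mathcal P^H\mathcal A^H$. Hence $J_0-J$ is the error covariance of the best linear estimate of $s$ from $\mathcal Aw+z$. Every linear estimator is a combiner $W$, and its mean squared error is the objective in (2).

Multiplying the $k$-th matrix in (2) on the right by $C^{1/2}U_k$ gives $U_k-W(h_k)V_k$, with $V_k=A_kCU_k$. This multiplies the squared norm by at most $\|C\|$. ∎

### C. Proof of Proposition 1

If $T<r$, then $W(h_k)V_k$ has rank below $r$. Its distance from $U_k$ is therefore at least one.

Now let $\eta>0$ and $q=KMr$.

*1) The variety.* Let $X\subset\mathbb C^q$ be the closure of the image of the quadratic map
$$\Phi(W,V)=\big(W(h_k)V_k\big)_{k\le K}.$$
It is irreducible, of dimension $p\le(1-\eta)q$. A generic affine subspace of codimension $p$ meets $X$ in $\deg X$ points, all lying in the image of $\Phi$. Their preimage is cut out by $p$ quadrics, so it has at most $2^p$ irreducible components by (F1). Each component maps to one point. Hence $\deg X\le2^p$.

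*2) Coupling.* Let $\tilde U_k$ be independent and uniform in the unit Frobenius ball of $\mathbb R^{M\times r}$. The polar decomposition $\tilde U_k=U_kS_k$ produces views with the required law. Here $\|S_k\|\le1$, and $S_k$ is almost surely invertible. Replacing $V_k$ by $V_kS_k$ shows that
$$\mathrm{dist}(\tilde U,X)^2\le\mathcal R. \tag{4}$$

*3) Packing.* Let $0<\theta\le1$ and $\rho=\theta\sqrt K$. Let $\mathcal S$ be the set of real points of norm at most $\sqrt K$ within distance $\rho$ of $X$. Choose a maximal $4\rho$-separated set $x_1,\dots,x_I$ in $\mathcal S$, and points $x_i'\in X$ with $\|x_i-x_i'\|\le\rho$. The open balls of radius $\rho$ about the $x_i'$ are disjoint. They lie in
$$\Omega=\{z:\ \|\Re z\|\le3\sqrt K,\ \|\Im z\|\le2\rho\}.$$

Let $b_j$ be the volume of the unit ball of $\mathbb R^j$. By (F2) and (F3),
$$I\,b_{2p}\,\rho^{2p}\le\mathrm{vol}(X\cap\Omega)\le2^p\binom qp\,b_p^2\,(3\sqrt K)^p(2\rho)^p .$$
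Since $b_p^2/b_{2p}\le2^p$, we obtain $I\le48^q\theta^{-p}$.

*4) Probability.* The real balls of radius $4\rho$ about the $x_i$ cover $\mathcal S$, and $\tilde U$ has density at most $b_{Mr}^{-K}$. Using $(2/\sqrt j)^j\le b_j\le(2\pi e/j)^{j/2}$,
$$\Pr(\tilde U\in\mathcal S)\le48^q\theta^{-p}(4\theta)^q(\pi e/2)^{q/2}\le(400\,\theta^\eta)^q .$$
Take $\theta=800^{-1/\eta}$ and apply (4). ∎

### D. Proof of Lemma 3

By the cone case of (F2), $\gamma_U$ has total mass one, and $\|G\|_F^2$ has the Gamma distribution with shape $m-d$.

By the product structure of $Y(U)$, the block $U^\top G$ is standard complex Gaussian and independent of $(I-UU^\top)G$. Let $R\in\mathbb C^{T\times r}$ be an orthonormal basis of the kernel of the latter. Then $U^\top GR$ is a standard Gaussian $r\times r$ matrix, and $GR=U(U^\top GR)$. So
$$V=R(U^\top GR)^{-1}$$
satisfies $GV=U$. Its norm is almost surely finite, with a law that depends only on $r$. ∎

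### E. Proof of Lemma 4

Fix the views. For $G\in\mathcal Y$, let $\Pi_G$ be the orthogonal projection onto the normal space of $\mathcal Y$ at $G$, which has dimension $Kd$. When $\mathbf HW=G$, define linear maps into this space by
$$\mathcal L\dot W=\Pi_G(\mathbf H\dot W),\qquad\mathcal K\dot{\mathbf H}=\Pi_G(\dot{\mathbf H}W).$$
Let $Z(\mathbf H)$ be the set of $W$ of rank $m$ such that $\mathbf HW\in\mathcal Y$ and $\mathcal L$ is onto. By transversality, it is a complex manifold of dimension $n'=n-Kd$. Put
$$\Theta(\mathbf H)=\mathrm{vol}\{W\in Z(\mathbf H)\cap\mathbb B:\ \mathbf HW\in\mathcal G\}.$$
The event $\Theta>0$ implies $\mathcal E$.

*1) Almost-sure upper bound.* For $h_k\ne0$, the cone $\{W:W(h_k)\in\overline{Y(U_k)}\}$ is linearly isomorphic to $\overline{Y(U_k)}\times\mathbb C^{n-m}$. It therefore has degree $\beta$. The set $Z(\mathbf H)$ is open in the intersection of these $K$ cones, so it lies in the $n'$-dimensional components of that intersection. By (F1) and (F2),
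$$\Theta\le\beta^K(\pi m)^{n'}/n'! . \tag{5}$$

*2) Mean volume.* Consider the manifold of pairs $(\mathbf H,W)$ with $\mathsf{rank}\,W=m$ and $\mathbf HW\in\mathcal Y$. Its tangent space is $\ker[\mathcal K\ \ \mathcal L]$, and $\mathcal K$ is onto. Its projections onto $\mathbf H$ and onto $W$ have real normal Jacobians
$$\frac{\det\mathcal L\mathcal L^H}{\det(\mathcal K\mathcal K^H+\mathcal L\mathcal L^H)}\qquad\text{and}\qquad\frac{\det\mathcal K\mathcal K^H}{\det(\mathcal K\mathcal K^H+\mathcal L\mathcal L^H)},$$
respectively. Let $\phi$ be the density of $\mathbf H$. Applying the coarea formula to both projections gives
$$\mathsf E\,\Theta=\int_{\mathbb B}\int_{\{\mathbf H:\,\mathbf HW\in\mathcal G\}}\frac{\det\mathcal L\mathcal L^H}{\det\mathcal K\mathcal K^H}\,\phi(\mathbf H)\,\mathrm{vol}(\mathrm d\mathbf H)\,\mathrm dW .$$

The linear map $\mathbf H\mapsto\mathbf HW$ has normal Jacobian $(\det\Sigma)^K$. By the Schur complement formula, its restriction to the preimage of $\mathcal Y$ has normal Jacobian $(\det\Sigma)^K/\det\mathcal K\mathcal K^H$. A further use of the coarea formula yields the Kac–Rice identity
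$$\mathsf E\,\Theta=\int_{\mathbb B}\int_{\mathcal G}p_W(G)\ \mathsf E\big[\det\mathcal L\mathcal L^H\,\big|\,\mathbf HW=G\big]\,\mathrm{vol}(\mathrm dG)\,\mathrm dW, \tag{6}$$
where
$$p_W(G)=\pi^{-Km}(\det\Sigma)^{-K}e^{-\mathsf{Tr}(G\Sigma^{-1}G^H)}$$
is the density of $\mathbf HW$.

*3) Evaluation.* Let $W_\perp\in\mathbb C^{N\times(N-m)}$ be an orthonormal basis of the orthogonal complement of the range of $W$. Then $\mathbf HW_\perp$ is standard Gaussian and independent of $\mathbf HW$. Denote its rows by $\xi_k^H$.

Restricting $\mathcal L$ to the directions $\dot W\in W_\perp\mathbb C^{(N-m)\times m}$ can only decrease $\det\mathcal L\mathcal L^H$. The restricted determinant is $\Gamma$. Moreover,
$$p_W(G)\,\mathrm{vol}(\mathrm dG)=\beta^K\pi^{-Kd}\,\psi\prod_k\gamma_{U_k}(\mathrm dG_k),\qquad\mathrm{vol}(\mathbb B)=\frac{(\pi m)^n}{n!}.$$
Substitute these into (6). The probability that $\Theta>0$ is at least $\mathsf E\,\Theta$ divided by the right side of (5). Averaging over the views gives the lemma. ∎

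### F. Proof of Lemma 5

For $0\le k<K$, let $\Pi_k$ be the orthogonal projector of $\mathbb C^{N-m}\otimes\mathbb C^m$ onto the complement of $\sum_{i\le k}\xi_i\otimes\mathcal N_i$. Define the $m\times m$ matrix
$$S_k=(\xi_{k+1}^H\otimes I)\,\Pi_k\,(\xi_{k+1}\otimes I).$$
Block Gram–Schmidt orthogonalization expresses $\Gamma$ as the product of the determinants of the compressions of $S_k$ to $\mathcal N_{k+1}$. Hence
$$\Gamma\ge\prod_{k=0}^{K-1}\lambda_{\min}(S_k)^d. \tag{7}$$

*1) Mean.* The group $\mathrm O(M)\times\mathrm U(T)$ acts irreducibly on $\mathbb C^{M\times T}$ by left and right multiplication. This action preserves the joint law of the $\mathcal N_i$. So $\mathsf ES_k$ commutes with the action, and is scalar by Schur's lemma. Its trace is $\mathsf E\,\mathsf{rank}\,\Pi_k\ge(N-m)m-kd$. Thus
$$\mathsf ES_k\succeq(N-m-kd/m)\,I .$$

*2) Fluctuations.* Given $\Pi_k$, each entry of $S_k$ is a Gaussian quadratic form whose matrix has norm at most one. By the Hanson–Wright inequality [22], the entry is within $K^{2/3}$ of its conditional mean, except with probability $O(e^{-cK^{1/3}})$.

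That conditional mean has the form $\mathsf{Tr}\big(\Pi_k(I\otimes e_ve_u^H)\big)$. Replacing one of the independent pairs $(\xi_i,\mathcal N_i)$ changes $\Pi_k$ by a difference of two projectors of rank at most $d$. It therefore changes the conditional mean by at most $2d$. By the bounded-differences inequality [22], the conditional mean is within $K^{2/3}$ of its expectation, again except with probability $O(e^{-cK^{1/3}})$.

*3) Conclusion.* By a union bound, with probability tending to one,
$$\lambda_{\min}(S_k)\ge N-kd/m-O(K^{2/3})\qquad\text{for all }k<K .$$
Since $\omega>d/m$, each $N-kd/m$ is at least a positive constant times $K$. Now (7) gives
$$\Gamma\ge e^{-O(K^{2/3})}\prod_{k=0}^{K-1}\Big(N-\frac{kd}m\Big)^d\ge e^{-O(K^{2/3})}\prod_{i=0}^{Kd-1}\frac{n-i}m .\qquad∎$$

### G. Proof of Proposition 2

It suffices to obtain a residual of at most $5r\varepsilon K$ for each $\varepsilon\in(0,1)$.

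*1) The case $T=M$.* Take $W_1=I_M$ and all other $W_a=0$. Set $V_k=U_k/h_{k,1}$ when $|h_{k,1}|\ge1/B$, and $V_k=0$ otherwise. For large $B$, at most $\varepsilon K$ sensors are silent, except with exponentially small probability. Each silent sensor contributes $r$ to the residual.

*2) Reduction for $T<M$.* Here $\omega\ge d/m>0$. Silencing $\lfloor\varepsilon K\rfloor$ fixed sensors costs at most $r\varepsilon K$ and makes the inequality strict. We may thus assume $\omega>d/m$ and aim for a residual of at most $4r\varepsilon K$.

*3) A subexponential bound.* In the auxiliary experiment, $\Sigma\to I_m$ in probability, because $m$ is fixed and $N\to\infty$. By Lemma 3 and the law of large numbers, $\|G\|_F^2\le mK$ and $G\in\mathcal G$ with probability tending to one. Hence $\frac1K\log\psi\to0$ in probability. Lemmas 4 and 5 now give
$$\Pr(\mathcal E)\ge e^{-o(K)}. \tag{8}$$

*4) Amplification.* Define
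$$F(U,\mathbf H)=\min_{W\in\mathbb B,\ \|V_k\|\le B}\Big(\sum_k\|U_k-W(h_k)V_k\|_F^2\Big)^{1/2}.$$
On $\mathcal E$ we have $F\le\sqrt{r\varepsilon K}$, by silencing the sensors that are not $B$-good. In Frobenius norms, $F$ is $1$-Lipschitz in $U$ and $B\sqrt m$-Lipschitz in $\mathbf H$.

The Gaussian measure satisfies a logarithmic Sobolev inequality. So does the law of $U_k$, since the Stiefel manifold is compact and, for $r<M$, connected. Tensorization and Herbst's argument [21, Ch. 5] give
$$\Pr(|F-\mathsf EF|\ge t)\le2e^{-c_0t^2},$$
with $c_0>0$ independent of $K$. Comparison with (8) forces $\mathsf EF\le\sqrt{r\varepsilon K}+o(\sqrt K)$. A second application of the tail bound gives $\Pr(F^2>4r\varepsilon K)\le e^{-cK}$ for large $K$. ∎

### H. Proof of Main Result 3

We use $\Phi$, $X$ and $\tilde U$ from Appendix C.

*1) Necessity.* The value $\Phi(W,V)$ is a linear function of the $NM\times Kr$ matrix with blocks $W_aV_k$, which has rank at most $T$. Hence $\dim X\le T(NM+Kr-T)$. The first hypothesis is equivalent to this bound being less than $KMr$. The real points of a proper complex subvariety have Lebesgue measure zero, so $\tilde U\notin X$ almost surely. By (4), $\mathcal R>0$.

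*2) Reduction of sufficiency to one point.* Suppose the differential of $\Phi$ is onto at a single triple $(\mathbf H,W,V)$. Then, for almost every $\mathbf H$, the image of $\Phi$ contains the complement of a proper subvariety. It thus contains $\tilde U$ almost surely. Since the $S_k$ of Appendix C are invertible, it also contains $U$.

A tuple $(\Lambda_k)$ of $M\times r$ matrices annihilates the image of the differential exactly when
$$W(h_k)^\top\Lambda_k=0\quad\text{for all }k,\qquad\sum_kh_{k,a}\Lambda_kV_k^\top=0\quad\text{for all }a. \tag{9}$$
We construct a triple at which (9) forces $\Lambda=0$.

*3) Choice of the point.* Take $h_k=(1,z_k,\dots,z_k^{N-1})^\top$ with distinct $z_k$, and write $W(z)=\sum_az^{a-1}W_a$. Assign the $Kr$ columns of $V_1,\dots,V_K$ cyclically to the $T$ slots, and let each column be the unit vector of its slot. Since $r\le T$, no sensor uses a slot twice.

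Fix a slot, and let $\mathcal I$ be its set of sensors. Then $j=|\mathcal I|\le\lceil Kr/T\rceil$. Let $\lambda_k\in\mathbb C^M$ be the column of $\Lambda_k$ assigned to this slot. By (9),
$$W(z_k)^\top\lambda_k=0\quad(k\in\mathcal I),\qquad\sum_{k\in\mathcal I}z_k^a\lambda_k=0\quad(0\le a<N).$$

If $j\le N$, the Vandermonde equations force all $\lambda_k=0$. Otherwise put $s=j-N\ge1$. By Lagrange interpolation, the solutions of the Vandermonde equations are
$$\lambda_k=\frac{u(z_k)}{\prod_{i\in\mathcal I\setminus\{k\}}(z_k-z_i)},\qquad u\in\mathbb C[z]^M,\quad\deg u<s .$$
The polynomial vector $W(z)^\top u(z)$ has degree at most $j-2$ and vanishes at $j$ points. It is therefore zero.

The second hypothesis gives $(N-1)M\ge(j-1)(M-T)$, which is equivalent to
$$sM\le(N+s-1)T .$$
In particular, $N\ge2$.

We now use a result of Van Dooren and Dopico [18, Def. 4.1 and Sec. 5]. For $T<M$ and a generic $T\times M$ polynomial matrix of degree at most $N-1\ge1$, multiplication by that matrix, acting on polynomial vectors of degree below $s$, has rank $\min\{sM,(N+s-1)T\}$ for every $s\ge1$.

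Choose $W(z)^\top$ to be such a matrix. The multiplication map is then injective, so $u=0$. The same $W$ serves every slot, and hence $\Lambda=0$. ∎

## References

[1] X. Chen, K. B. Letaief, and K. Huang, "On the view-and-channel aggregation gain in integrated sensing and edge AI," arXiv:2311.07986, 2023.

[2] K. Liu and A. M. Sayeed, "Type-based decentralized detection in wireless sensor networks," *IEEE Trans. Signal Process.*, vol. 55, no. 5, 2007.

[3] J.-J. Xiao, S. Cui, Z.-Q. Luo, and A. J. Goldsmith, "Linear coherent decentralized estimation," *IEEE Trans. Signal Process.*, vol. 56, no. 2, 2008.

[4] I. D. Schizas, G. B. Giannakis, and Z.-Q. Luo, "Distributed estimation using reduced-dimensionality sensor observations," *IEEE Trans. Signal Process.*, vol. 55, no. 8, 2007.

[5] M. K. Banavar, A. D. Smith, C. Tepedelenlioglu, and A. Spanias, "Distributed detection over fading MACs with multiple antennas at the fusion center," arXiv:1001.3173, 2010.

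[6] F. Jiang, J. Chen, A. L. Swindlehurst, and J. A. Lopez-Salcedo, "Massive MIMO for wireless sensing with a coherent multiple access channel," arXiv:1408.2192, 2014.

[7] G. Zhu and K. Huang, "MIMO over-the-air computation for high-mobility multimodal sensing," *IEEE Internet Things J.*, vol. 6, no. 4, 2019.

[8] Z. Chen and Y. Malitsky, "Over-the-air computation with multiple receivers: A space-time approach," arXiv:2208.11751, 2022.

[9] Y. Dong, H. Sun, and S. A. Jafar, "Degrees of freedom of over-the-air computation over a MIMO Gaussian network with two transmitters and two receivers," arXiv:2606.06770, 2026.

[10] H. Sun, "Capacity of generic symmetric distributed linear computation: The geometry of relations," arXiv:2611.09636, 2026.

[11] M. Razaviyayn, G. Lyubeznik, and Z.-Q. Luo, "On the degrees of freedom achievable through interference alignment in a MIMO interference channel," arXiv:1104.0992, 2011.

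[12] G. Bresler, D. Cartwright, and D. Tse, "Interference alignment for the MIMO interference channel," arXiv:1303.5678, 2013.

[13] Ó. González, C. Beltrán, and I. Santamaría, "On the number of interference alignment solutions for the K-user MIMO channel with constant coefficients," arXiv:1301.6196, 2013.

[14] L. Blum, F. Cucker, M. Shub, and S. Smale, *Complexity and Real Computation*. Springer, 1998.

[15] A. M. Frieze, "On the independence number of random graphs," *Discrete Math.*, vol. 81, 1990.

[16] J. W. Demmel, "The probability that a numerical analysis problem is difficult," *Math. Comp.*, vol. 50, 1988.

[17] M. Chowdhury and A. Goldsmith, "Low-complexity decoding is asymptotically optimal in the SIMO MAC," arXiv:1404.2352, 2014.

[18] P. Van Dooren and F. M. Dopico, "Robustness and perturbations of minimal bases," *Linear Algebra Appl.*, 2018; arXiv:1612.03793.

[19] J. Heintz, "Definability and fast quantifier elimination in algebraically closed fields," *Theoret. Comput. Sci.*, vol. 24, 1983.

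[20] E. M. Chirka, *Complex Analytic Sets*. Kluwer, 1989.

[21] M. Ledoux, *The Concentration of Measure Phenomenon*. Amer. Math. Soc., 2001.

[22] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.
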